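\documentclass[onecolumn]{autart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\begin{frontmatter}

\title{Global stabilization of linear ODEs through $2\times2$ hyperbolic PDEs with odd superlinear source terms: an eigenvalue test and the threshold for friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize when a linear ordinary differential equation (ODE) can be globally stabilized through a semilinear $2\times2$ hyperbolic partial differential equation (PDE) whose nonlinearities are odd and locally Lipschitz, with no bound on their growth. For the cascade, a sampled state feedback exists if and only if the PDE can be brought to rest, the ODE is stabilizable, and each eigenvalue with positive real part passes a scalar test that involves only the PDE. We evaluate the test for a normalized pipe with a reflection coefficient of modulus less than one and a monotone friction law satisfying $\phi'(s)/\log^2s\to\gamma\in[0,\infty]$. Eigenvalues with real part above $4/\gamma$ fail, and real eigenvalues below $4/\gamma$ pass. If $\gamma=0$, all eigenvalues outside a polar set pass. Under quadratic friction, unbounded boundary inputs globally stabilize exactly those linear ODEs that a saturated actuator can. If the ODE also acts back on the pipe, we give a necessary condition in terms of its dynamics with the flow blocked, and a converse for slow ODEs whose blocked dynamics are exponentially stable.
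\end{abstract}

\end{frontmatter}

\section{Introduction}

The systems studied below consist of a semilinear hyperbolic PDE that is actuated at one end and drives a linear ODE at the other:
\begin{align}
w_t(x,t)&=\Lambda(x)\,w_x(x,t)+F(x,w(x,t)),\label{pde}\\
\dot X(t)&=AX(t)+Bv(0,t),\label{ode}\\
u(0,t)&=g(v(0,t))+CX(t),\label{bc0}\\
v(1,t)&=U(t),\label{bc1}\\
w(\cdot,0)&=w_0,\qquad X(0)=X_0.\label{ic}
\end{align}
The states are $w=(u,v)^T$ on $0\le x\le1$ and $X\in\R^n$, the input is $U$, and $\Lambda=\operatorname{diag}(-\lambda^u,\lambda^v)$ with $\lambda^u,\lambda^v>0$. If $C=0$, we call the system a \emph{cascade} and its PDE part the \emph{line}.

The main example is flow in a pipe. With length and speed of sound scaled to one, the pressure $p=u+v$ and the flow $j=v-u$ towards the ODE satisfy
\begin{equation}
p_t=j_x,\qquad j_t=p_x-\phi(j).\label{pipe}
\end{equation}
For turbulent flow, the friction $\phi(j)$ is proportional to $|j|j$; see \cite{BC} for models of this kind.

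Backstepping stabilizes linear PDE-ODE systems \cite{DiMeglio}, and there are related designs for a linear PDE coupled to a nonlinear ODE \cite{Irscheid}. For a semilinear PDE, Strecker, Aamo and Cantoni \cite{SAC}, building on \cite{SA}, regard $v(0,\cdot)$ as a virtual input to the ODE and recover $U$ by prediction and inversion. They obtain global stabilization, also of nonlinear ODEs, if all data and the ODE feedback are globally Lipschitz. This excludes turbulent friction. They point out that the hypothesis is restrictive and that local results survive without it. The results for quasilinear PDEs in \cite{BK,SAC} and for Volterra nonlinearities in \cite{Krstic} are local. The global results of \cite{BCH} and \cite{Marx} concern, respectively, systems of scalar conservation laws and dissipative PDEs actuated through an ODE.

The question left by \cite{SAC} is whether a stabilizable ODE remains globally stabilizable behind a superlinear PDE, possibly by a different controller. The difficulty is that the virtual input is no longer free, because the inverse dynamics can blow up before they reach the actuator. This paper makes three contributions.
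\begin{itemize}
\item For cascades with odd, locally Lipschitz $F$ and $g$, Theorem~\ref{thm:test} gives a necessary and sufficient condition for global stabilizability. Provided that it can be brought to rest, the line enters only through a set $\Sigma$ of \emph{transmissible} exponents in the right half-plane. As in the Hautus test, the eigenvalues of $A$ are checked one at a time, although the line obeys no superposition principle.
\item For the pipe (\ref{pipe}) with odd monotone friction, $g(v)=\rho v$ and $|\rho|<1$, Theorem~\ref{thm:sigma} shows that the critical growth is $\gamma s\log^2s$ and that the exact threshold for real eigenvalues is $4/\gamma$. Inversion of arbitrary signals already fails when $\int^\infty ds/\phi(s)<\infty$, so global stabilization extends strictly beyond the range of global inversion. For quadratic friction, the cascade is globally stabilizable if and only if $(A,B)$ is stabilizable and $A$ has no eigenvalue with positive real part.
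\item For the same pipe and arbitrary $C$, Theorem~\ref{thm:coupled} rules out global stabilization if $A_b=A+BC/(1-\rho)$ has an eigenvalue with real part above $4/\gamma$. It gives a globally stabilizing feedback if $A_b$ is Hurwitz and the ODE is slow. In particular, the global conclusion of \cite{SAC} fails under quadratic friction for every controller, even for some ODEs that are stable on their own.
\end{itemize}

Several ingredients have precedents. Exchanging the roles of $x$ and $t$ is classical in exact controllability \cite{LiRao}, and our controller near the origin is a sampled version of the one in \cite{SAC}. The eigenvalue condition found for quadratic friction is the one known for bounded inputs \cite{Sontag,SSY}. Enlarging a reachable set by limit directions is in the spirit of \cite{JK}, and order preservation for two-speed systems is familiar from relaxation theory \cite{Natalini}. Interior bounds independent of the boundary data go back to \cite{Keller,Osserman} and, for fast diffusion, to \cite{HP}. Such bounds obstruct the controllability of heat equations with growth $s\log^\alpha s$, $\alpha>2$ \cite{FCZ}. The growth $s\log^2s$ also appears in Zuazua's theorem on the wave equation \cite{Zuazua}. There the nonlinearity acts on the displacement and the obstruction is blow-up, whereas in (\ref{pipe}) it acts on the velocity and all solutions are global.

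Section~\ref{sec:test} treats general cascades and Section~\ref{sec:friction} treats friction. The case $C\neq0$ follows in Section~\ref{sec:coupled}. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusions} lists the cases that remain undecided.

\section{Cascades without a growth condition}\label{sec:test}

The test rests on two facts. First, small virtual inputs can be realized exactly, so a small PDE state can be removed in finite time. Second, maneuvers that start and end at rest can be performed one after the other, and their effects on a linear ODE add up. The second fact takes the place of superposition.

\subsection{Assumptions}

\begin{assumption}\label{as:general}
The speeds $\lambda^u,\lambda^v$ are positive and Lipschitz on $[0,1]$. The function $F$ is continuous, and locally Lipschitz in $w$ uniformly in $x$. The function $g$ is locally Lipschitz. Moreover, $F(x,-w)=-F(x,w)$ and $g(-v)=-g(v)$.
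\end{assumption}

In this section $C=0$. We take $w_0\in L^\infty$ and locally bounded inputs, and we use broad solutions \cite[Chapter 3]{Bressan}. Thus each component is Lipschitz along almost every characteristic of its own family and satisfies its equation there. Solutions are unique, have boundary traces, and can be continued as long as they stay bounded. Pointwise statements are meant almost everywhere, and $\|\cdot\|$ is the $L^\infty$ norm, maximized over components. We write $\Cp=\{\mu:\re\mu>0\}$.

A \emph{sampled feedback} assigns to each state a positive duration and an input of that duration, after which the state is sampled again. The system is \emph{globally stabilizable} if, for some sampled feedback, all solutions exist for $t\ge0$ and tend to zero in $L^\infty\times\R^n$, and the origin is Lyapunov stable.

\subsection{Determinate sets and small virtual inputs}

Define the transit times, the round-trip time and the determinate set by
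\[
d_u=\int_0^1\frac{dx}{\lambda^u},\quad d_v=\int_0^1\frac{dx}{\lambda^v},\quad \theta=d_u+d_v,\quad
\D=\Big\{(x,t):0\le t<\int_x^1\frac{d\xi}{\lambda^v}\Big\}.
\]
The next lemma is the local form of the construction in \cite{SA,SAC}.

\begin{lemma}\label{lem:local}
Under Assumption~\ref{as:general} there are $\epsilon_0>0$ and $c_0\ge1$ such that the following holds whenever $\|w_0\|\le\epsilon_0$. The solution exists on $\D$ and does not depend on $U$ there. For each $U^*\in L^\infty(d_v,\infty)$ with $\|U^*\|\le\epsilon_0$, there is a unique input for which the solution is global and $v(0,t)=U^*(t)$ for $t>d_v$. On $[0,T]$ this input depends only on $w_0$ and on $U^*$ up to time $T+d_v$. The solution satisfies
\begin{align}
\|w(\cdot,t)\|&\le c_0\max\{\|w_0\|,\|U^*\|\},&&t\ge0,\label{est1}\\
\|w(\cdot,t)\|&\le c_0\|v(0,\cdot)\|_{L^\infty(t-d_u,\,t+d_v)},&&t\ge d_u.\label{est2}
\end{align}
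\end{lemma}
\begin{pf}
Clip the state arguments of $F$ and $g$ to $[-1,1]$. The resulting functions are globally Lipschitz and vanish at zero. In $\D$, characteristics followed backwards in time do not meet $x=1$. Picard iteration and Gronwall's inequality in $t$ therefore give a solution on $\D$ that is independent of $U$ and bounded by a multiple of $\|w_0\|$. This determines $u$ on the upper edge of $\D$.

Above that edge, use $x$ as the evolution variable. The data are $u$ on the edge and $(u,v)=(g(U^*),U^*)$ at $x=0$. Followed towards smaller $x$, a $v$-characteristic ends at $x=0$, and a $u$-characteristic ends at $x=0$ or on the edge. Picard iteration and Gronwall's inequality in $x$ give a unique solution, and it satisfies (\ref{est1}). The edge is a $v$-characteristic across which $u$ matches, so the two pieces form a broad solution. Put $U=v(1,\cdot)$.

Followed towards smaller $x$, no characteristic crosses a $v$-characteristic upwards. This gives the stated dependence on $U^*$. The Gronwall estimate in the characteristic triangle with corners $(1,t)$, $(0,t-d_u)$ and $(0,t+d_v)$ gives (\ref{est2}). With $\epsilon_0=1/c_0$, the clipping is inactive.
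\end{pf}

Suppose that $\|w(\cdot,t_1)\|\le\epsilon_0$, and apply the lemma from time $t_1$ with $U^*=0$. The trace $v(0,\cdot)$ is unchanged up to $t_1+d_v$ and vanishes afterwards. By (\ref{est2}), $w=0$ for $t\ge t_1+\theta$. We call this \emph{stopping the line}.

\subsection{Transmissible exponents}

Let $\Y$ be the set of traces $y=v(0,\cdot)$ of those solutions of the line that have $w_0=0$ and vanish for all large $t$. Define
\begin{equation}
\hat y(\mu)=\int_0^\infty e^{-\mu t}y(t)\,dt,\qquad
\Sigma=\Big\{\mu\in\Cp:\ \sup_{y\in\Y}|\hat y(\mu)|=\infty\Big\}.
\end{equation}
We call the elements of $\Sigma$ transmissible. The set $\Sigma$ does not depend on the ODE.

Let $E_+$ be the real spectral subspace of $A$ for the eigenvalues in $\Cp$. The corresponding component of $X$ satisfies $\dot X_+=A_+X_++B_+v(0,t)$. A signal $y\in\Y$ steers $X_+$ from $-m(y)$ to zero, where
\[
m(y)=\int_0^\infty e^{-A_+t}B_+\,y(t)\,dt.
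\]

\begin{lemma}\label{lem:moments}
Let Assumption~\ref{as:general} hold. If $(A_+,B_+)$ is controllable and all eigenvalues of $A_+$ are transmissible, then $m(\Y)=E_+$.
\end{lemma}
\begin{pf}
Put $\cR=m(\Y)$. The line is odd and autonomous, so $0\in\cR=-\cR$ and $e^{-A_+s}\cR\subset\cR$ for $s\ge0$. If the maneuver that produces $y$ is at rest from time $T$ on, any other maneuver can be appended to it. Hence
\begin{equation}
m(y)+e^{-A_+T}\cR\subset\cR.\label{concat}
\end{equation}
The closed sets $\cR_T=e^{-A_+T}\overline{\cR}$, $T\in\R$, decrease with $T$. Their intersection $\cG$ is closed, symmetric and invariant under $e^{A_+s}$ for all real $s$. By (\ref{concat}) we have $\cR+\cG\subset\overline\cR$. Taking the closure and multiplying by $e^{-A_+T}$ gives
\begin{equation}
\cR_T+\cG\subset\cR_T\qquad\text{for all }T.\label{absorb}
\end{equation}
Thus $\cG$ is a closed additive subgroup of $E_+$. It is connected, since for $z\in\cG$ the curve $e^{-A_+s}z$ lies in $\cG$ and tends to zero. A closed connected subgroup of a Euclidean space is a linear subspace. So $\cG$ is an $A_+$-invariant subspace.

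Suppose that $\cG\ne E_+$. Its complex annihilator then contains a left eigenvector $\xi$ of $A_+$, with eigenvalue $\mu$, say. Controllability gives $\xi^TB_+\neq0$, and $\xi^Tm(y)=\xi^TB_+\,\hat y(\mu)$. Since $\mu\in\Sigma$, the functional $\xi^T$ is unbounded on each $\cR_T$. Hence $\cR_T$ contains a point $z$ at distance greater than one from $\cG$. The curve $e^{-A_+s}z$, $s\ge0$, stays in $\cR_T$ and tends to zero, so it contains a point at distance exactly one from $\cG$. By (\ref{absorb}), we can subtract the orthogonal projection of this point onto $\cG$ and remain in $\cR_T$. The nested compact sets
\[
\cR_T\cap\{z\in\cG^\perp:|z|=1\}
\]
are therefore nonempty. A common point is a unit vector in $\cG\cap\cG^\perp$, which is impossible. So $\cG=E_+$, and $\cR$ is dense.

By Lemma~\ref{lem:local}, every $y$ supported in $[d_v,d_v+1]$ with $\|y\|\le\epsilon_0$ lies in $\Y$, and its maneuver is at rest from time $\theta+1$ on. By controllability, the vectors $m(y)$ of these signals cover an open ball. By (\ref{concat}), $\cR$ contains the sum of this ball and the dense set $e^{-A_+(\theta+1)}\cR$. That sum is $E_+$.
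\end{pf}

\subsection{Control law}\label{sec:law}

Let $(A,B)$ be stabilizable, so that $(A_+,B_+)$ is controllable. We use the following theorem of Sussmann, Sontag and Yang \cite{SSY}. If $(\tilde A,B)$ is stabilizable and $\tilde A$ has no eigenvalue in $\Cp$, then for every $\eta>0$ there is a locally Lipschitz $K_0$ with $K_0(0)=0$ and $|K_0|\le\eta$ such that $\dot X=\tilde AX+BK_0(X)$ is globally asymptotically stable.

\subsubsection*{Step 1: A small feedback for the ODE}
Choose $K_+$ such that $A_++B_+K_+$ is Hurwitz, and let $X_+^TPX_+$ be a strict Lyapunov function for this matrix. Choose $r>0$ so small that $|K_+X_+|\le\epsilon_0/(2c_0)$ on
\[
\cO=\{X\in\R^n:X_+^TPX_+\le r\}.
\]
The map $\tilde AX=AX+BK_+X_+$ is block triangular and has no eigenvalue in $\Cp$. Put $K(X)=K_+X_++K_0(X)$. Then
\begin{equation}
\dot X^*=AX^*+BK(X^*)\label{target}
\end{equation}
is globally asymptotically stable. For small $\eta$ we have $|K|\le\epsilon_0/c_0$ on $\cO$. Also for small $\eta$, the function $X_+^TPX_+$ decreases along (\ref{target}) on the boundary of $\cO$, so $\cO$ is forward invariant. If $E_+=\{0\}$, then $\cO=\R^n$.

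\subsubsection*{Step 2: Prediction}
If $\|w(\cdot,t)\|\le\epsilon_0$, the solution on the determinate set yields the prediction $\bar X=X(t+d_v)$. It is bounded by a multiple of $\|w(\cdot,t)\|+|X(t)|$. Hence
\[
\cS=\{(w,X):\|w\|\le\epsilon_0,\ \bar X\in\cO\}
\]
is a neighborhood of the origin. It contains all states with $w=0$ and $X_+=0$.

\subsubsection*{Control algorithm}
At each sampling time $t_k$, proceed as follows.
\begin{enumerate}
\item If the state is in $\cS$, solve (\ref{target}) with $X^*(t_k+d_v)=\bar X$. Apply the input of Lemma~\ref{lem:local} for $U^*=K(X^*)$ until $t_{k+1}=t_k+\theta$.
\item Otherwise, steer the line to rest. Then perform a maneuver $y\in\Y$ for which $-m(y)$ is the current value of $X_+$, and sample again when it ends.
\end{enumerate}

\begin{theorem}\label{thm:test}
Let Assumption~\ref{as:general} hold and let $C=0$. The following are equivalent.
\begin{itemize}
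\item[(a)] The system (\ref{pde})--(\ref{ic}) is globally stabilizable.
\item[(b)] From every initial state, some input drives the state to zero as $t\to\infty$.
\item[(c)] The line can be steered from every $w_0$ to zero in finite time, $(A,B)$ is stabilizable, and every eigenvalue of $A$ in $\Cp$ is transmissible.
\end{itemize}
\end{theorem}
\begin{pf}
Clearly (a) implies (b). Assume (b). Stopping the line once $\|w\|\le\epsilon_0$ proves the first part of (c). If $\xi^TA=\mu\xi^T$ with $\xi\ne0$ and $\re\mu\ge0$, then
\begin{equation}
e^{-\mu t}\xi^TX(t)=\xi^TX_0+\xi^TB\int_0^te^{-\mu s}v(0,s)\,ds.\label{mode}
\end{equation}
For every $X_0$ the left side can be made to tend to zero. So $\xi^TB\ne0$, and $(A,B)$ is stabilizable. Now let $\mu\in\Cp$, and take a solution with $w_0=0$ that tends to zero. Stopping the line shows that $v(0,\cdot)\mathbf 1_{[0,t]}\in\Y$ for all large $t$. Hence (\ref{mode}) gives $|\xi^TX_0|\le|\xi^TB|\sup_{y\in\Y}|\hat y(\mu)|$. Since $X_0$ is arbitrary, $\mu\in\Sigma$.

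Assume (c). By Lemma~\ref{lem:moments}, the second branch of the algorithm can be carried out. It ends with $w=0$ and $X_+=0$, hence in $\cS$.

Suppose that the state is in $\cS$ at time $t_k$. Then $X=X^*\in\cO$ and $v(0,\cdot)=K(X^*)$ on $[t_k+d_v,t_{k+1}+d_v]$. By (\ref{est2}), $\|w(\cdot,t_{k+1})\|\le\epsilon_0$, and the next prediction is $X^*(t_{k+1}+d_v)\in\cO$. So the state is in $\cS$ at all later sampling times. From $t_k$ on, the closed-loop solution is therefore the one that Lemma~\ref{lem:local} associates with $U^*=K(X^*)$ for a single solution $X^*$ of (\ref{target}). Lyapunov stability follows from that of (\ref{target}), the bound on $\bar X$ and (\ref{est1}). Convergence follows from $X^*\to0$ and (\ref{est2}).
\end{pf}

\begin{remark}
If $F$ and $g$ are globally Lipschitz, Lemma~\ref{lem:local} needs no smallness. Then $\Sigma=\Cp$ and (c) reduces to stabilizability of $(A,B)$, in agreement with \cite{SAC}. In general, Lemma~\ref{lem:moments} proves that the maneuver in the second branch exists, but it gives no formula for it.
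\end{remark}

\section{Lines with friction}\label{sec:friction}

\subsection{Assumptions}

\begin{assumption}\label{as:friction}
We have $\lambda^u=\lambda^v=1$, $F=\frac12\phi(v-u)\,(1,-1)^T$ and $g(v)=\rho v$ with $|\rho|<1$. The function $\phi\in C^1(\R)$ is odd, nondecreasing and positive on $(0,\infty)$, and the limit
\[
\gamma=\lim_{s\to\infty}\frac{\phi'(s)}{\log^2s}\in[0,\infty]
\]
exists.
\end{assumption}

Assumption~\ref{as:friction} is in force for the rest of the paper. It implies Assumption~\ref{as:general} and $\phi(s)/(s\log^2s)\to\gamma$. With the conventions $4/0=\infty$ and $4/\infty=0$, put
\[
\sigma^*=\frac4\gamma,\qquad r_0=\frac{1+|\rho|}{1-|\rho|}.
\]
The PDE reads $\cL[w]=0$, where, with $p=u+v$ and $j=v-u$,
\begin{equation}
\cL[w]=\begin{pmatrix}u_t+u_x-\frac12\phi(j)\\ v_t-v_x+\frac12\phi(j)\end{pmatrix}
=\frac{p_t-j_x}{2}\begin{pmatrix}1\\1\end{pmatrix}+\frac{j_t-p_x+\phi(j)}{2}\begin{pmatrix}-1\\1\end{pmatrix}.\label{L}
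\end{equation}

\subsection{Comparison principles}

Inequalities and absolute values involving $w$ are componentwise. All functions to be compared are bounded, with components that are Lipschitz along their characteristics. For two of them, with difference $z=w-w'$,
\begin{equation}
\cL[w]-\cL[w']=\begin{pmatrix}z^u_t+z^u_x-a\,(z^v-z^u)\\ z^v_t-z^v_x-a\,(z^u-z^v)\end{pmatrix},\qquad 0\le a(x,t)\le L.\label{lin}
\end{equation}
Here $2a$ is a difference quotient of $\phi$, and $L$ depends only on the bounds for $w$ and $w'$.

\begin{lemma}\label{lem:barrier}
Let $Q=\{0\le t\le T,\ 0\le x\le x_1-ct\}$ with $0\le c<1$ and $cT<x_1\le1$. Suppose that $|\cL[w]|\le\cL[\bar w]$ in $Q$, that $|w|\le\bar w$ at $t=0$, that $|v|\le\bar v$ on the right edge, and that $|u-\rho v|\le\bar u-|\rho|\bar v$ at $x=0$. Then $|w|\le\bar w$ in $Q$.
\end{lemma}
\begin{pf}
Let $z_\pm=\pm w-\bar w$, and let $E(t)$ be the supremum up to time $t$ of the positive parts of all four components. Since $\cL$ is odd, the expression (\ref{lin}) is nonpositive for both $z_+$ and $z_-$. A $v$-characteristic enters $Q$ at $t=0$ or through the right edge, where $z_\pm^v\le0$. A $u$-characteristic enters at $t=0$, where $z^u_\pm\le0$, or at $x=0$, where $z^u_\pm\le|\rho|(|v|-\bar v)\le|\rho|E$. Variation of constants along the characteristics gives $E(t)\le|\rho|E(t)+L\int_0^tE$. Hence $E=0$.
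\end{pf}

Constants with $\bar u=\bar v$ solve the PDE. So a solution with $u(0,t)=\rho v(0,t)+h(t)$ satisfies
\begin{equation}
\|w(\cdot,t)\|\le\max\{M(t),\|U\|_{L^\infty(0,t)}\},\qquad
M(t)=\max\Big\{\|w_0\|,\frac{\|h\|_{L^\infty(0,t)}}{1-|\rho|}\Big\}.\label{max}
\end{equation}
With $h=CX$ and Gronwall's inequality, this shows that all solutions of (\ref{pde})--(\ref{ic}) are global.

\begin{lemma}\label{lem:fading}
Let $w$ and $w'$ be bounded for $t\ge t_0$, with $\cL[w]=\cL[w']$. Suppose that they have the same value of $v$ at $x=1$ and of $u-\rho v$ at $x=0$. Then $\|(w-w')(\cdot,t)\|\to0$.
\end{lemma}
\begin{pf}
Let $z=w-w'$, $t_1\ge t_0$ and $N=\|z(\cdot,t_1)\|$. The argument of Lemma~\ref{lem:barrier} gives $|z|\le N$ for $t\ge t_1$. Thus $N(1,1)^T\pm z$ are nonnegative solutions of the homogeneous system (\ref{lin}), with inflow values at least $(1-|\rho|)N$. Along a characteristic, their components decay at most at the rate $L$. At time $t_1+1$, every characteristic has entered through the boundary within the last time unit. Therefore $\|z(\cdot,t_1+1)\|\le(1-(1-|\rho|)e^{-L})N$, and iteration proves the claim.
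\end{pf}

In particular, the line tends to zero under $U=0$ and can then be stopped. The first condition in Theorem~\ref{thm:test}(c) therefore always holds.

A reflection with $\rho<0$ destroys pointwise order. The order of the integrated traces survives.

\begin{lemma}\label{lem:integrated}
On $[0,1]\times[0,T]$, suppose that $\cL[\underline w]\le\cL[w]$, that $\underline w\le w$ at $t=0$, that $\underline v\le v$ at $x=1$, and that $\underline u-\rho\underline v\le u-\rho v$ at $x=0$. Then $\int_0^t\underline v(0,s)\,ds\le\int_0^tv(0,s)\,ds$ for $t\le T$.
\end{lemma}
\begin{pf}
Let $z=w-\underline w$, and regard $a$ in (\ref{lin}) as given. With prescribed sources, initial values and inflow values, this linear system has a unique solution. Variation of constants and Picard iteration show that nonnegative data give a nonnegative solution. Let $\cT f$ be the trace of the second component at $x=0$ when the inflow at $x=0$ is $f$ and all other data vanish. Integrating the sum of the two equations gives
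\begin{equation}
0\le\int_0^t\cT f\le\int_0^tf\qquad\text{for }f\ge0.\label{mass}
\end{equation}
By linearity, $\zeta=z^v(0,\cdot)$ satisfies $\zeta=f+\rho\cT\zeta$ with some $f\ge0$. Since $\cT$ is positive, (\ref{mass}) shows that it does not increase the $L^1$ norm. Hence $\int_0^t\zeta=\sum_{k\ge0}\rho^k\int_0^t\cT^kf$. The integrals in this series are nonnegative and nonincreasing in $k$, so the sum is nonnegative for either sign of $\rho$.
\end{pf}

\subsection{A bound that holds for all inputs}

If $\int^\infty ds/\phi(s)<\infty$, define $\Omega(s)=\int_s^\infty dr/\phi(r)$. Since $\phi(s)=O(s)$ at zero, $\Omega$ is a decreasing bijection of $(0,\infty)$.

\begin{lemma}\label{lem:universal}
Let $\int^\infty ds/\phi(s)<\infty$, and let $w$ be a solution with $u(0,t)=\rho v(0,t)+h(t)$ and any input. For $0\le\delta<1$, $t>0$ and $T=\max\{t,r_0\}$,
\begin{equation}
|w|\le M(t)+\frac{2T}{1-\delta}\,\Omega^{-1}\Big(\frac{(1-\delta)^2}{4T}\Big)\qquad\text{on }[0,\delta]\times[0,t].\label{universal}
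\end{equation}
If $\gamma>0$ and $\sigma>\sigma^*$, there are $\delta\in(0,1)$ and $c_1$, depending only on $\phi$, $\rho$ and $\sigma$, such that
\begin{equation}
|w|\le M(t)+c_1e^{\sigma t}\qquad\text{on }[0,\delta]\times[0,t].\label{growth}
\end{equation}
\end{lemma}
\begin{pf}
Let $c=(1-\delta)/(2T)$, so that $c\le1/(2r_0)$. For $x+cs<1$, define
\[
J(x,s)=\Omega^{-1}\Big(\frac{c}{1-c^2}(1-x-cs)\Big).
\]
Then $J_x=c\,\phi(J)/(1-c^2)$ and $J_s=cJ_x$. By (\ref{L}), the travelling wave $\bar j=J$, $\bar p=J/c+2M(t)$ is an exact solution in the variables $(x,s)$. Its components are
\[
\bar u=\frac{1-c}{2c}J+M(t),\qquad\bar v=\frac{1+c}{2c}J+M(t).
\]
They dominate $|w_0|$. Since $c\le1/r_0$, we have $1-c\ge|\rho|(1+c)$, and so $\bar u-|\rho|\bar v\ge|h|$ up to time $t$. On the edge $x=x_1-cs$, the function $J$ is a constant that tends to infinity as $x_1\to1$. The solution $w$ is bounded up to time $t$, so Lemma~\ref{lem:barrier} applies for $x_1$ close to one. On $[0,\delta]\times[0,t]$ we have $1-x-cs\ge(1-\delta)/2$, which gives (\ref{universal}).

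For (\ref{growth}), choose $\gamma'\in(0,\gamma)$ and $\delta\in(0,1)$ with $4/(\gamma'(1-\delta)^2)<\sigma$. For large $s$ we have $\phi(s)\ge\gamma's\log^2s$ and hence $\Omega(s)\le1/(\gamma'\log s)$. Thus $\Omega^{-1}(r)\le e^{1/(\gamma'r)}$ for small $r$. Insert this into (\ref{universal}).
\end{pf}

\subsection{Signals that approach the bound}

\begin{lemma}\label{lem:fast}
Let $\beta>0$ and $0<\kappa<1$ satisfy $\gamma\beta<4\kappa^2$. There are signals $y_T\in\Y$, $T\ge1$, such that for every real $\mu>0$,
\begin{equation}
\limsup_{T\to\infty}\frac{\log\|y_T\|}{T}\le\frac{\beta}{(1-\kappa)^2},\qquad
\liminf_{T\to\infty}\frac{\log\hat y_T(\mu)}{T}\ge\beta-\mu.\label{rates}
\end{equation}
\end{lemma}
\begin{pf}
Let $b(x)=\beta(1-\kappa x)^{-2}$. Then $b\ge\beta$, $b''>0$ and $(b')^2=(4\kappa^2/\beta)\,b^3$. Fix $\gamma'\in(\gamma,4\kappa^2/\beta)$, and put $r_1=(1+\rho)/(1-\rho)>0$ and
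\[
\underline j(x,t)=e^{(t+t_0)b(x)}.
\]
If $t_0$ is large, then $\phi'(\underline j)\le\gamma'(t+t_0)^2b^2$ for all $t\ge0$, and
\begin{gather}
\underline j_{tt}+\phi'(\underline j)\underline j_t\le\big(b^2+\gamma'(t+t_0)^2b^3\big)\underline j\le(t+t_0)^2(b')^2\underline j\le\underline j_{xx},\label{sub1}\\
r_1\underline j_t(0,t)=r_1\beta\,\underline j(0,t)\le2\kappa\beta(t+t_0)\,\underline j(0,t)=\underline j_x(0,t).\label{sub2}
\end{gather}
Define
\[
\underline p(x,t)=r_1\underline j(0,t)-p_0+\int_0^x\big(\underline j_t+\phi(\underline j)\big)(\xi,t)\,d\xi,
\]
and let $\underline w$ correspond to $(\underline p,\underline j)$. Take $p_0\ge0$ so large that $\underline w(\cdot,0)\le0$. The last term of (\ref{L}) vanishes for $\underline w$, and (\ref{sub1})--(\ref{sub2}) give $\underline p_t\le\underline j_x$. So $\cL[\underline w]\le0$. At $x=0$,
\[
\underline u-\rho\underline v=-\tfrac12(1-\rho)p_0\le0,\qquad\underline v\ge\tfrac12(e^{\beta t}-p_0).
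\]

Start the line from $w_0=0$, with $U=\max\{\underline v(1,\cdot),0\}$ on $[0,T]$ and $U=0$ afterwards. Let $Y(t)=\int_0^tv(0,s)\,ds$. Lemma~\ref{lem:integrated}, applied first to the zero solution and then to $\underline w$, gives
\[
Y(t)\ge0\quad(t\ge0),\qquad Y(t)\ge\frac12\int_0^t(e^{\beta s}-p_0)\,ds\quad(t\le T).
\]
By Lemma~\ref{lem:fading}, the line can be stopped at some time after $T$. Let $y_T\in\Y$ be the resulting trace. Its primitive is nonnegative and equals $Y$ on $[0,T]$. Integration by parts gives $\hat y_T(\mu)\ge\mu\int_{T-1}^Te^{-\mu t}Y(t)\,dt$, which proves the second estimate in (\ref{rates}).

By (\ref{max}), $\|y_T\|\le\|U\|$. Since $\phi(s)=O(s\log^2s)$ at infinity, $\|U\|$ is at most $e^{b(1)T}$ times a polynomial in $T$. This proves the first estimate.
\end{pf}

\subsection{The threshold}

We use the following facts from potential theory \cite[Chapters 2 and 3]{Ransford}. A decreasing limit of subharmonic functions on a plane domain is subharmonic or identically $-\infty$. In the first case, the set where it equals $-\infty$ is a Borel polar set. A countable union of such sets is polar and has area zero.

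\begin{theorem}\label{thm:sigma}
Under Assumption~\ref{as:friction}, the following statements hold.
\begin{itemize}
\item[(a)] No $\mu$ with $\re\mu>4/\gamma$ is transmissible.
\item[(b)] Every real $\mu$ with $0<\mu<4/\gamma$ is transmissible.
\item[(c)] If $\gamma=0$, then $\Cp\setminus\Sigma$ is polar.
\item[(d)] The set $\Y$ contains all bounded signals with compact support in $[1,\infty)$ if and only if $\int^\infty ds/\phi(s)=\infty$. In that case $\Sigma=\Cp$.
\end{itemize}
\end{theorem}
\begin{pf}
(a) Choose $\sigma\in(\sigma^*,\re\mu)$. By (\ref{growth}), $|y(t)|\le c_1e^{\sigma t}$ for all $y\in\Y$. So $|\hat y(\mu)|\le c_1/(\re\mu-\sigma)$.

(b) Apply Lemma~\ref{lem:fast} with $\beta\in(\mu,\sigma^*)$ and $\kappa$ close to one.

(c) All $\beta>0$ and $\kappa\in(0,1)$ are now admissible in Lemma~\ref{lem:fast}. At $\mu=1$, the ratio of the two rates in (\ref{rates}) is $(\beta-1)(1-\kappa)^2/\beta$, which can be made arbitrarily close to one. Hence there are $y_k\in\Y$ and $N_k\ge2^k$, $k\ge1$, with
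\[
\|y_k\|\le e^{N_k},\qquad\hat y_k(1)\ge e^{(1-2^{-k})N_k}.
\]
Fix $\varepsilon\in(0,1)$. On the half-plane $\re\mu>\varepsilon$, the functions
\[
H_k(\mu)=\frac{\log|\varepsilon\,\hat y_k(\mu)|}{N_k}-1
\]
are subharmonic and nonpositive, and $H_k(1)\ge-2^{-k}(1+|\log\varepsilon|)$. So $\sum_kH_k$ is subharmonic and finite at $\mu=1$. It is therefore finite outside a polar set. Wherever it is finite, $H_k(\mu)\to0$ and thus $|\hat y_k(\mu)|\to\infty$. Let $\varepsilon\to0$ along a sequence.

(d) If the integral converges, (\ref{universal}) bounds all $y\in\Y$ uniformly on $[0,2]$. Suppose that it diverges. Extend a given signal $y$ by zero to $\R$, and solve the PDE in the $x$-direction from $w(0,\cdot)=(\rho y,y)^T$. The norm $N(x)=\|w(x,\cdot)\|$ satisfies $N(x)\le\|y\|+\frac12\int_0^x\phi(2N)$, so by Osgood's criterion it stays finite up to $x=1$. The value $w(x,t)$ depends only on the data in $[t-x,t+x]$. Hence $w$ vanishes at $t=0$ and for large $t$, and $y\in\Y$.
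\end{pf}

\begin{corollary}\label{cor:pipe}
Let Assumption~\ref{as:friction} hold, let $C=0$, and let $(A,B)$ be stabilizable.
\begin{itemize}
\item[(a)] If $\gamma=\infty$, the system is globally stabilizable if and only if $A$ has no eigenvalue in $\Cp$.
\item[(b)] Let $0<\gamma<\infty$. The system is not globally stabilizable if an eigenvalue has real part above $4/\gamma$. It is globally stabilizable if all eigenvalues in $\Cp$ are real and below $4/\gamma$.
\item[(c)] If $\gamma=0$, the system is globally stabilizable unless $A$ has an eigenvalue in a fixed polar set that contains no real number. The matrices excluded in this way form a Lebesgue null set.
\end{itemize}
\end{corollary}
\begin{pf}
Combine Theorems~\ref{thm:test} and~\ref{thm:sigma}. For the last sentence, almost every real matrix has simple eigenvalues. A simple nonreal eigenvalue is locally a submersion from the real matrices to $\mathbb C$, as the perturbations $sI+(1+t)A$ show. Preimages of null sets under submersions are null.
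\end{pf}

In case (a), which includes $\phi(s)=|s|^{q-1}s$ for every $q>1$, the controller is explicit. Here $\cO=\R^n$. By Lemma~\ref{lem:fading}, the second branch of the algorithm can be replaced by applying $U=0$ for one period $\theta$.

\section{Coupling in both directions}\label{sec:coupled}

Now let $C$ be arbitrary. By (\ref{bc0}), $j(0,t)=(1-\rho)v(0,t)-CX(t)$. The ODE can therefore be written as
\begin{equation}
\dot X=A_bX+\frac{B}{1-\rho}\,j(0,t),\qquad A_b=A+\frac{BC}{1-\rho}.\label{blocked}
\end{equation}
The matrix $A_b$ describes the ODE when the flow at $x=0$ is blocked. The next lemma shows that superlinear friction blocks this flow at large amplitudes.

\begin{lemma}\label{lem:blocking}
Suppose that $\phi(s)/s\to\infty$ as $s\to\infty$. For all $\delta\in(0,1)$ and $T,\varepsilon>0$ there is $\bar N$ with the following property. If $N\ge\bar N$ and a solution satisfies $|w|\le N$ on $Q=[0,\delta]\times[t_0,t_0+T]$, then
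\[
\Big|\int_{t_0}^tj(0,s)\,ds\Big|\le\varepsilon N\qquad\text{for }t_0\le t\le t_0+T.
\]
\end{lemma}
\begin{pf}
Integrating the identity $(u^2+v^2)_t+(u^2-v^2)_x=-j\phi(j)$ gives $\iint_Qj\phi(j)\le2(\delta+T)N^2$. For every $\eta>0$ we have $|j|\le\eta N+j\phi(j)/\phi(\eta N)$. Hence
\[
\frac1N\iint_Q|j|\le\eta\delta T+\frac{2(\delta+T)N}{\phi(\eta N)}.
\]
Next integrate $p_t=j_x$ over $[0,x]\times[t_0,t]$ and average over $x\in(0,d)$, where $d\le\delta$. Since $|p|\le2N$,
\[
\Big|\int_{t_0}^tj(0,s)\,ds\Big|\le4dN+\frac1d\iint_Q|j|.
\]
Choose first $d$ small, then $\eta$ small, and then $\bar N$ large.
\end{pf}

\begin{theorem}\label{thm:coupled}
Let Assumption~\ref{as:friction} hold.
\begin{itemize}
\item[(a)] If $A_b$ has an eigenvalue with real part above $4/\gamma$, there is a nonempty open set of initial states from which $X$ is unbounded for every input.
\item[(b)] If $A_b$ is Hurwitz and
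\begin{equation}
\Gamma:=|CB|+\int_0^\infty|CA_be^{A_bt}B|\,dt<(1-\rho)(1-|\rho|),\label{gain}
\end{equation}
then the feedback $U=CX/(1-\rho)$ makes the origin Lyapunov stable and globally attractive.
\end{itemize}
\end{theorem}
\begin{pf}
(a) The hypothesis implies $\gamma>0$, so (\ref{growth}) and Lemma~\ref{lem:blocking} are available. Choose $\sigma>\sigma^*$ such that some eigenvalue of $A_b$ has real part above $\sigma$ and none has real part equal to $\sigma$. Split $X=X_1+X_2$ along the spectral subspaces for real parts above and below $\sigma$, and use the norm $|X|=\max\{|X_1|,|X_2|\}$. Fix $T>0$ such that, for all $X$,
\[
|e^{A_bT}X_1|\ge3e^{\sigma T}|X_1|,\qquad|e^{A_bT}X_2|\le e^{\sigma T}|X_2|.
\]
Put $t_k=kT$, $N_k=|X_1(t_k)|$, $Z(t)=\max_{s\le t}|X(s)|$ and $c_2=1+\max_{0\le s\le T}|e^{A_bs}|$. Consider initial states with
\[
N_0>\max\{|X_2(0)|,\|w_0\|,N_*\},
\]
where $N_*\ge1$ is fixed below. We prove by induction that, for every input,
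\begin{equation}
|X_2(t_k)|\le N_k,\qquad N_k\ge e^{\sigma t_k}N_0,\qquad Z(t_k)\le c_2N_k.\label{cone}
\end{equation}

This is clear for $k=0$. Assume it for $k$, and let $t\in[t_k,t_{k+1}]$. Then $\|w_0\|\le N_k$ and $e^{\sigma t}\le e^{\sigma T}N_k$. By (\ref{growth}) with $h=CX$, the values of $|w|$ on $[0,\delta]\times[0,t]$ are bounded by a multiple of $Z(t)+N_k$. By (\ref{ode}), so is $|\dot X(t)|$. Gronwall's inequality now gives $|w|\le c_3N_k$ on $[0,\delta]\times[t_k,t_{k+1}]$, where $c_3$ is independent of $k$, $N_*$, the input and the initial state.

Apply variation of constants to (\ref{blocked}), integrate by parts, and use Lemma~\ref{lem:blocking} with $N=c_3N_k$ and a small $\varepsilon$. If $N_*$ is large enough, independently of $k$ and the input, we obtain
\[
|X(t_k+s)-e^{A_bs}X(t_k)|\le N_k,\qquad0\le s\le T.
\]
It follows that $Z(t_{k+1})\le c_2N_k$ and
\[
N_{k+1}\ge(3e^{\sigma T}-1)N_k\ge(e^{\sigma T}+1)N_k\ge|X_2(t_{k+1})|.
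\]
This proves (\ref{cone}) for $k+1$. Hence $N_k\to\infty$.

(b) Put $\tilde w=w-U(t)(1,1)^T$. The closed loop becomes
\[
\cL[\tilde w]=-\dot U\,(1,1)^T,\quad\tilde u(0,t)=\rho\tilde v(0,t),\quad\tilde v(1,t)=0,\quad\dot X=A_bX+B\tilde v(0,t).
\]
On any compact interval of existence $[0,T]$, let $S=\|\dot U\|$, $V=\|\tilde v(0,\cdot)\|$ and $N=\|\tilde w(\cdot,0)\|$. Define $\bar w$ by
\[
\bar j(x)=S(1-2x),\qquad\bar p(x)=r_0S+2N+\int_0^x\phi(\bar j(\xi))\,d\xi.
\]
The integral is nonnegative because $\phi$ is odd and nondecreasing, so $\bar w\ge N$. By (\ref{L}), $\cL[\bar w]=S(1,1)^T$. At $x=0$ we have $\bar u-|\rho|\bar v=(1-|\rho|)N\ge0$. Lemma~\ref{lem:barrier} gives
\begin{equation}
V\le N+\frac{S}{1-|\rho|},\qquad\|\tilde w\|\le N+\frac S{1-|\rho|}+\phi(S).\label{iss}
\end{equation}
The ODE gives $S\le c_4|X_0|+\Gamma V/(1-\rho)$, with $c_4$ independent of $T$. By (\ref{gain}), $S$ and $V$ are bounded by a multiple of $N+|X_0|$, uniformly in $T$. So solutions are global and bounded, and the origin is stable.

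For any $t_0$, solve the same forced PDE problem with zero state at time $t_0$. This solution obeys (\ref{iss}) on $[t_0,\infty)$ with $N=0$, and by Lemma~\ref{lem:fading} its distance from $\tilde w$ tends to zero. Letting $t_0\to\infty$ and using the ODE again gives
\[
\limsup_{t\to\infty}|\tilde v(0,t)|\le\frac{\limsup_{t\to\infty}|\dot U(t)|}{1-|\rho|}\le\frac{\Gamma\,\limsup_{t\to\infty}|\tilde v(0,t)|}{(1-\rho)(1-|\rho|)}.
\]
By (\ref{gain}), both upper limits vanish. Hence $X\to0$, and the second bound in (\ref{iss}) for the restarted solutions gives $\tilde w\to0$.
\end{pf}

Replacing $(A,B)$ by $(\varepsilon A,\varepsilon B)$ makes the ODE slow relative to the transit time and multiplies $\Gamma$ by $\varepsilon$. Suppose that $\gamma=\infty$ and that $A_b$ has no eigenvalue on the imaginary axis. Then, for all small $\varepsilon>0$, global stabilization is possible if and only if $A_b$ is Hurwitz.

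\section{Examples}\label{sec:examples}

\textbf{An unstable mode behind a turbulent pipe.}
Let $\phi(s)=|s|s$, $\rho=0$, $C=0$ and $\dot X=\mu X+v(0,t)$ with $\mu>0$. Here $\Omega(s)=1/s$. If $w_0=0$, then $v(0,t)=0$ for $t<1$, and (\ref{universal}) gives $|v(0,t)|\le8t^2$ for $t\ge1$. By (\ref{mode}), every initial value with $|X_0|>16/\mu^3$ leads to exponential divergence, however large the input is. By contrast, Corollary~\ref{cor:pipe}(a) shows that a chain of integrators of any length is globally stabilizable through the same pipe.

\textbf{A stable ODE that friction destabilizes.}
Keep the same pipe, and let $\dot X=-X+v(0,t)$ and $u(0,t)=2X(t)$. With the ODE feedback $K=0$, all hypotheses of the semilinear theorem in \cite{SAC} hold, except for global Lipschitz continuity of $F$. However, $A_b=1$. By Theorem~\ref{thm:coupled}(a), no controller achieves global stabilization.

\textbf{Logarithmic friction.}
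Let $\phi(s)=s\log^\alpha(e+|s|)$ with $\alpha\ge0$, and let $C=0$ and $|\rho|<1$.
\begin{itemize}
\item For $\alpha\le1$, every stabilizable linear ODE is globally stabilizable through the pipe.
\item For $1<\alpha<2$, arbitrary virtual inputs can no longer be realized. The same conclusion still holds for almost every $A$, and for every $A$ whose eigenvalues in $\Cp$ are real.
\item For $\alpha=2$, the ODE $\dot X=\mu X+v(0,t)$ is globally stabilizable if $\mu<4$, and it is not if $\mu>4$.
\item For $\alpha>2$, any eigenvalue in $\Cp$ rules out global stabilization.
\end{itemize}

\section{Conclusions}\label{sec:conclusions}

For a linear ODE in cascade with an odd semilinear line that can be brought to rest, global stabilizability reduces to stabilizability of the ODE and one scalar test per eigenvalue in $\Cp$. For pipes with $|\rho|<1$, the test has a threshold at the friction law $\gamma s\log^2s$, with critical exponent $4/\gamma$. This settles the cascade problem for all superlinear power laws, including turbulent friction.

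Some cases are not decided. For $0<\gamma<\infty$, we have not classified $\mu=4/\gamma$ or the nonreal $\mu$ with $0<\re\mu\le4/\gamma$. For $\gamma=0$ and $\int^\infty ds/\phi(s)<\infty$, we do not know whether the polar set is empty. For $C\ne0$, the converse is proved only under (\ref{gain}). The controllers use state measurements and an exact model. Output feedback, robustness and a corresponding test for nonlinear ODEs are not addressed.

\end{document}
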